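# BAHADUR REPRESENTATIONS WITH OPTIMAL REMAINDERS FOR CONDITIONAL QUANTILES AND THEIR BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The $k$-nearest neighbor estimator of a conditional quantile, at a fixed level and a fixed point, is studied simultaneously for all $k$ of order $N$. The usual smoothness conditions are assumed, and $N$ lies between a power of the sample size $n$ and the optimal order ($n^{4/5}$ for one covariate). Known Bahadur representations have remainders of order $N^{-3/4}$, apart from logarithms. We show that a different choice of the i.i.d. variables in the linear term, on an enlarged probability space, gives smaller remainders. For the bootstrap, generated for all $k$ from one set of uniform variables and with a linear term independent of the data, the order is $N^{-5/6}$. For the estimator itself, centered by its bias, it is $N^{-7/8}$. Both bounds hold almost surely up to logarithms, and neither exponent can be increased.

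*AMS Subject Classifications:* 62G09, 62G30, 60F15, 60F17.

*Keywords and Phrases:* conditional quantile, nearest neighbor estimator, bootstrap, Bahadur representation, strong approximation, induced order statistics.

## 1. INTRODUCTION

Consider i.i.d. pairs $(X_i,Z_i)$, $i\ge1$, with real $Z_i$, and write $G(z|x)$ for the conditional distribution function (d.f.) of $Z$ given $X=x$. The quantity of interest is

$$\xi_p(x)=\inf\{z:G(z|x)\ge p\},\qquad 0<p<1. \tag{1.1}$$

Bhattacharya and Gangopadhyay (1990) extended the representation of Bahadur (1966) to the $k$-nearest neighbor ($k$-NN) estimator of $\xi_p(x)$. Gangopadhyay and Sen (1988) obtained its bootstrap version. For all $k$ of order $N=n^{4/5-2\delta}$, they wrote the centered bootstrap estimator as an average of i.i.d. variables plus a remainder $O(N^{-3/4}\log n)$. From this they deduced weak convergence, as a process in $k$, and bootstrap confidence intervals.

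The exponent $3/4$ recurs in the bootstrap representations of Babu and Singh (1984), and in the local polynomial theory of Chaudhuri (1991), Kong, Linton and Xia (2010) and Guerre and Sabbah (2012). Kiefer (1967) proved it exact when the linear term is formed from the observations themselves. For a single $k$, other couplings do better (Csörgő and Révész, 1978). For all $k$ and all $p$ together, Deheuvels (1998) showed that no Kiefer process improves on $3/4$. Deheuvels (2000) reached $7/8$ with an *iterated* Kiefer process, which is not Gaussian. Bugni, Canay and Kim (2026) transfer i.i.d. results to nearest neighbors in total variation, which leaves these exponents unchanged.

The limit theory for (1.1) concerns one $p$ and many $k$, and it does not require the linear term to be formed from the observations. We know of no earlier result with an exponent above $3/4$ in this setting. Here the best exponents are determined: $5/6$ for the bootstrap, conditionally on the data, and $7/8$ for the estimator. The latter is also a result about ordinary sample quantiles.

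Section 2 contains the assumptions and the theorems. The representations are proved in Section 3, and their optimality in Section 4. Section 5 comments on the kernel method and on the limits of the results.

## 2. THE MAIN RESULTS

Fix $p$ and $x_0$, and put $G=G(\cdot|x_0)$, $\xi_0=\xi_p(x_0)$ and $\sigma^2=p(1-p)$. The covariate may be a vector.

**[B1]** $Y=|X-x_0|$ has a continuous d.f. $F_Y$, and $G(\xi_0)=p$.

Thus $T=F_Y(Y)$ is uniform. Let $G_u$ be the conditional d.f. of $Z$ given $T=u$.

**[B2]** There are positive constants $g_0,\alpha,\epsilon_0,L_0$ such that, for $u\le\epsilon_0$, $G_u$ has a density $g_u$ on $|z-\xi_0|\le\epsilon_0$, and there

$$|G_u(\xi_0)-p|\le L_0u^\alpha,\qquad |g_u(z)-g_0|\le L_0(|z-\xi_0|+u^\alpha).$$

**[B3]** For some $\epsilon>0$, $N=N_n$ satisfies $n^\epsilon\le N\le L_0n^{2\alpha/(2\alpha+1)}$.

Conditions [A1] and [A2] of Gangopadhyay and Sen (1988) imply [B1] and [B2] with $\alpha=2$ and $g_0=G'(\xi_0)$, by their Lemma 3.2. Then [B3] contains their range of $N$, and also $N=n^{4/5}$.

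Fix $0<a<b$ and let $I_n$ be the set of integers in $[aN,bN]$. Let $Z_{n1},\dots,Z_{nn}$ be the responses arranged by increasing $Y_i$, and let $\hat G_{nk}$ be the empirical d.f. of the first $k$. With left-continuous inverses, the $k$-NN estimator and its bias term are

$$\hat\xi_{nk}=\hat G_{nk}^{-1}(p),\qquad \beta_{nk}=-g_0^{-1}\{P(Z\le\xi_0\mid T\le k/n)-p\}. \tag{2.1}$$

To define the bootstrap jointly in $k$, take i.i.d. uniform variables $V_{n1},V_{n2},\dots$, independent of the data. The bootstrap sample of size $k$ is $\hat G_{nk}^{-1}(V_{ni})$, $i\le k$, and $\hat\xi^*_{nk}$ is its $p$-quantile. The dependence between different $n$ is arbitrary.

Given arrays $\{Z^{0*}_{ni}\}$ and $\{Z^0_{ni}\}$, define remainders by

$$\hat\xi^*_{nk}-\hat\xi_{nk}=\frac1{kg_0}\sum_{i=1}^k\{1(Z^{0*}_{ni}>\xi_0)-(1-p)\}+R^*_{nk}, \tag{2.2}$$

$$\hat\xi_{nk}-\xi_0=\beta_{nk}+\frac1{kg_0}\sum_{i=1}^k\{1(Z^{0}_{ni}>\xi_0)-(1-p)\}+R_{nk}. \tag{2.3}$$

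The classical choice in (2.2) is $Z^{0*}_{ni}=G^{-1}(V_{ni})$. Below, $c$ denotes an absolute constant, which may change between statements.

**THEOREM 2.1.** *Assume* [B1]–[B3]. *On an enlarged probability space there are, for each $n$, i.i.d. variables $Z^{0*}_{ni}$ with d.f. $G$, independent of the data, such that*

$$\max_{k\in I_n}|R^*_{nk}|=O\big(N^{-5/6}(\log n)^c\big)\quad a.s. \tag{2.4}$$

**THEOREM 2.2.** *Assume* [B1]–[B3]. *On an enlarged probability space there are, for each $n$, i.i.d. variables $Z^0_{ni}$ with d.f. $G$ such that, for every $A>0$,*

$$P\Big\{\max_{k\in I_n}|R_{nk}|>N^{-7/8}(\log n)^c\Big\}=O(n^{-A}). \tag{2.5}$$

*In particular, the bound holds almost surely for all large $n$.*

**THEOREM 2.3.** *Assume* [B1]–[B3], *let $\eta>0$, and consider any enlargement of the probability space.*

(i) *If, for each $n$, the $Z^{0*}_{ni}$ are i.i.d. with d.f. $G$ and independent of the data, then $P\{\max_{I_n}|R^*_{nk}|\le N^{-5/6-\eta}\}\to0$.*

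(ii) *If, for each $n$, the $Z^0_{ni}$ are i.i.d. with d.f. $G$, then $P\{\max_{I_n}|R_{nk}|\le N^{-7/8-\eta}\}\to0$.*

**THEOREM 2.4.** *Assume* [B1]–[B3]. *Theorems 2.1–2.3 remain true with the sums in* (2.2) *and* (2.3) *replaced by $\sigma W_n^*(k)$ and $\sigma W_n(k)$. Here $W_n^*$ and $W_n$ are standard Wiener processes, and $W_n^*$ is independent of the data. Further, let $\pi_n$ be the Prokhorov distance, in the maximum norm, between the laws of*

$$\big\{\sqrt N g_0(\hat\xi_{nk}-\xi_0-\beta_{nk})/\sigma\big\}_{k\in I_n}\quad\text{and}\quad\big\{\sqrt N\,W_n(k)/k\big\}_{k\in I_n}.$$

*Then $N^{-3/8-\eta}\le\pi_n\le N^{-3/8}(\log n)^c$ for every $\eta>0$ and all large $n$.*

For $N=n^{4/5-2\delta}$, Theorem 2.1 replaces the remainder $n^{-3/5+3\delta/2}\log n$ in Theorem 2.5 of Gangopadhyay and Sen (1988) by $n^{-2/3+5\delta/3}(\log n)^c$. Independence of the data is what makes (2.2) a statement about the bootstrap distribution. Under their conditions, $\beta_{nk}=\beta(\xi_0)(k/n)^2+O((k/n)^3)$ with their constant $\beta(\xi_0)$. Keeping only the leading term therefore adds $O((N/n)^3)$ to the bound in (2.5).

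## 3. BAHADUR REPRESENTATIONS FOR BOOTSTRAP AND SAMPLE QUANTILES

After an affine change of $Z$, we take $\xi_0=0$ and $g_0=1$. We drop the index $n$ where convenient, and put $\ell=\log n$ and $\mathcal J=[-\ell^2/\sqrt N,\ell^2/\sqrt N]$. From now on, Wiener processes have variance $\sigma^2$ per unit time. The constants $C$ and $c_1>0$ do not depend on $n$, which is assumed large.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $U\prec v$, or $U=O_\prec(v)$, if $|U|\le\ell^cv$ w.o.p., simultaneously for all values of the free variables in the stated range.

Two couplings are used.

* *Komlós, Major and Tusnády (1975).* I.i.d. uniform variables $U_j$ and a Brownian sheet $\mathcal W$ can be coupled so that
$$\max_{k\le n}\sup_{0\le u\le1}\big|\#\{j\le k:U_j\le u\}-ku-\mathcal W(k,u)+u\mathcal W(k,1)\big|$$
exceeds $(C\log n+x)\log n$ with probability at most $Ce^{-c_1x}$, for all $x>0$.
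* *Sakhanenko (1984).* Independent centered variables bounded by one can be coupled with independent centered normal variables of the same variances so that the largest difference $M_n$ between the first $n$ partial sums satisfies $Ee^{c_1M_n}\le1+n$.

Given one member of such a pair, we draw the other from its conditional law, using fresh randomization. Taking $u=p$ in the first coupling gives the following fact.

**(E)** A sum as in (2.2) or (2.3) and a Wiener process can be exchanged, in either direction, with error $O_\prec(1)$. The exchange preserves independence of the data.

Put $m_k=-k\beta_{nk}=n\int_0^{k/n}\{G_u(0)-p\}\,du$. By [B2] and [B3],

$$|m_k-m_j|\le C|k-j|N^{-1/2},\qquad 0\le j,k\le2bN. \tag{3.1}$$

A *two-sided sheet* $\Gamma(t,z)$ is the oriented integral of planar white noise over $[0,t]\times[0,z]$, $z\in\mathbb R$. Gaussian tail bounds on a polynomial grid, with the usual modulus of continuity between grid points, give

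$$\Gamma(t,z)-\Gamma(t',z')\prec1+(N|z-z'|)^{1/2}+|t-t'|^{1/4} \tag{3.2}$$

for $t,t'\le2bN$ and $z,z'\in2\mathcal J$. In particular $\Gamma\prec N^{1/4}$ there.

**Lemma 3.1.** *From the data and fresh randomization one can construct a Wiener process $B$ and an independent two-sided sheet $\Gamma$ such that*

$$k\{\hat G_{nk}(z)-p\}=m_k+kz-B(k)-\Gamma(k,z)+O_\prec(1),\qquad k\in I_n,\ z\in\mathcal J. \tag{3.3}$$

*The same holds for the empirical d.f. of the $V_{ni}-p$, with $m_k=0$ and a pair $(B^*,\Gamma^*)$ independent of the data and of $(B,\Gamma)$.*

*Proof.* Given the $T_j$, the $Z_{ni}$ are independent with d.f.'s $G_{(i)}=G_{T_{ni}}$, where the $T_{ni}$ are the order statistics (Bhattacharya, 1974). Write $Z_{ni}=G_{(i)}^{-1}(U_i)$ with i.i.d. uniform $U_i$, and put $p_i=G_{(i)}(0)$. W.o.p. $T_{ni}\le2bN/n$ for all $i\le bN$, and then

$$p_i=p+O(N^{-1/2}),\qquad G_{(i)}(z)-p_i=z+O(\ell^4/N),\quad z\in\mathcal J. \tag{3.4}$$

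The sum $\sum_j\{G_{T_j}(0)-p\}1(T_j\le k/n)$ has mean $m_k$. Its nonzero terms are $O(N^{-1/2})$, and the number of $T_j\le k/n$ is $k+O_\prec(\sqrt N)$. Bernstein's inequality thus gives $\sum_{i\le k}(p_i-p)=m_k+O_\prec(1)$.

Apply Sakhanenko's coupling, given the $T_j$, to the variables $1(U_i\le p_i)-p_i$. Their standard deviations are $\sigma+O(N^{-1/2})$, so rescaling the normal variables to variance $\sigma^2$ changes their partial sums by $O_\prec(1)$. This gives (3.3) at $z=0$.

List the ratios $(U_i-p_i)/(1-p_i)$ with $U_i>p_i$, in order of appearance, as $A_1^+,A_2^+,\dots$. List the ratios $(p_i-U_i)/p_i$ with $U_i\le p_i$ as $A_1^-,A_2^-,\dots$. Complete both lists with fresh uniform variables. They are then i.i.d. uniform sequences, independent of each other, of the $T_j$, and of the indicators $1(U_i\le p_i)$.

Let $0\le z\in\mathcal J$. By (3.4) and Hoeffding's inequality, w.o.p. $\#\{i\le k:0<Z_{ni}\le z\}$ lies between the two counts

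$$\#\{j\le k(1-p)\pm\ell\sqrt N:\ A_j^+\le z/(1-p)\pm C\ell^4/N\}.$$

Couple the $A_j^+$ with a sheet $\mathcal W^+$. For $t\le CN$ and $u\le C\ell^2/\sqrt N$ we have $u\mathcal W^+(t,1)\prec1$. The displayed changes of $t$ and $u$ alter $tu+\mathcal W^+(t,u)$ by $O_\prec(1)$. Both counts therefore equal $kz+\mathcal W^+(k(1-p),z/(1-p))+O_\prec(1)$.

The last term defines $-\Gamma(k,z)$ for $z\ge0$. The $A_j^-$ give $\Gamma$ for $z<0$ in the same way, and the stated independence follows from the construction. For the $V_{ni}$, repeat the argument with $G_{(i)}(z)=p+z$. ∎

Put $z_k=\{B(k)-m_k\}/k$ and

$$\Psi(k,x)=\Gamma^*(k,x/k)+\Gamma(k,z_k+x/k)-\Gamma(k,z_k).$$

The expansions below are of the iterated type found by Deheuvels (2000).

**Lemma 3.2.** *For $k\in I_n$,*

$$k\hat\xi_k-\Gamma(k,\hat\xi_k)=kz_k+O_\prec(1), \tag{3.5}$$

$$k\hat\xi^*_k-\Gamma(k,\hat\xi^*_k)-\Gamma^*(k,\hat\xi^*_k-z_k)=kz_k+B^*(k)+O_\prec(N^{1/8}), \tag{3.6}$$

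$$k(\hat\xi_k-\beta_{nk})=B(k)+\Gamma(k,z_k)+O_\prec(N^{1/8}), \tag{3.7}$$

$$k(\hat\xi^*_k-\hat\xi_k)=B^*(k)+\Psi(k,B^*(k))+O_\prec(N^{1/8}). \tag{3.8}$$

*Proof.* W.o.p. $|B(k)|,|B^*(k)|\le\ell\sqrt N$ on $I_n$. Let $|y|\le2\ell\sqrt N$ and $z=\hat G_{nk}^{-1}(p+y/k)$. By (3.3), $|z|\le C\ell/\sqrt N$. There are no ties in $\mathcal J$, so

$$kz-\Gamma(k,z)=kz_k+y+O_\prec(1).$$

Taking $y=0$ gives (3.5).

If $p+u_k$ is the $p$-quantile of $V_{n1},\dots,V_{nk}$, the same argument gives $ku_k-\Gamma^*(k,u_k)=B^*(k)+O_\prec(1)$. Also $\hat\xi^*_k=\hat G_{nk}^{-1}(p+u_k)$, which is the case $y=ku_k$. Since both sheets are $\prec N^{1/4}$,

$$\hat\xi_k-z_k,\qquad \hat\xi_k^*-z_k-u_k,\qquad u_k-B^*(k)/k$$

are all $\prec N^{-3/4}$. By (3.2), moving the argument of a sheet by this amount costs $O_\prec(N^{1/8})$. This proves (3.6)–(3.8). ∎

The terms $\Gamma(k,z_k)$ and $\Psi(k,B^*(k))$ carry the classical remainder. We shall absorb them into the Wiener processes. The first method is a finite-dimensional form of the Gaussian change of variables of Ramer (1974).

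**Lemma 3.3.** *Let $M=\ell^c$, and let $\bar\Psi$ be a nonrandom function on $[0,\infty)\times\mathbb R$ with $\bar\Psi(0,0)=0$ and*

$$|\bar\Psi(t,x)-\bar\Psi(t',x')|\le M(|x-x'|^{1/2}+|t-t'|^{1/4}). \tag{3.9}$$

*Let $W$ be a Wiener process and $\omega$ an independent uniform variable. There is a Wiener process $W'$ such that, uniformly in $\bar\Psi$,*

$$1(\omega\le1-C\ell^{-1/2})\max_{t\le bN}|W(t)+\bar\Psi(t,W(t))-W'(t)|\prec N^{1/6}.$$

*Proof.* Put $D=M\ell N^{1/3}$ and $\lambda=M/\sqrt D$. Let $t_i=iD^2/\sigma^2$ for $i\le q=\lceil\sigma^2bN/D^2\rceil$. Then $q\lambda^2\le C\ell^{-3}$.

Let $\psi_i$ interpolate $\bar\Psi(t_i,\cdot)$ linearly on the lattice $D\mathbb Z$. Then $|\psi_i'|\le\lambda\le1/2$ and $|\psi_i-\bar\Psi(t_i,\cdot)|\le\lambda D$. Write

$$W_i=W(t_i),\qquad \zeta_i=\frac{W_i-W_{i-1}}D,\qquad d_i=\frac{\psi_i(W_i)-\psi_{i-1}(W_{i-1})}D .$$

The $\zeta_i$ are i.i.d. standard normal, and $|d_i|\le C\lambda(1+|\zeta_i|)$.

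Let $\tilde W$ be $W$ plus the linear interpolation in time of the values $\psi_i(W_i)$. By (3.9),

$$\tilde W(t)-W(t)-\bar\Psi(t,W(t))\prec\sqrt D\prec N^{1/6}.$$

The processes $\tilde W$ and $W$ have the same bridges between grid points, and these are independent of the grid values. Each map $x\mapsto x+\psi_i(x)$ is a bi-Lipschitz bijection. Hence the law $P$ of $W$ has a density $r$ with respect to the law $Q$ of $\tilde W$, and

$$\log r(\tilde W)=\sum_{i\le q}\{\log(1+\psi_i'(W_i))-\zeta_id_i-d_i^2/2\}.$$

By Gaussian integration by parts, the variables $\psi_i'(W_i)-\zeta_id_i$ are martingale differences. They are bounded by $C\lambda(1+\zeta_i^2)$, so their conditional moment generating functions are at most $\exp(C\theta^2\lambda^2)$ for $|\theta|\lambda\le c_1$. With $\theta=\pm\ell^{5/2}$, their sum is $O(\ell^{-1/2})$ w.o.p. The other terms contribute at most $Cq\lambda^2\max_i(1+\zeta_i^2)$, which is $O(\ell^{-1})$ w.o.p. Thus $r(\tilde W)\ge1-C\ell^{-1/2}$ w.o.p.

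Set $W'=\tilde W$ if $\omega\le r(\tilde W)$. Otherwise draw $W'$ from the normalized measure $P-\min(P,Q)$. Then $W'$ has law $P$. ∎

**Proof of Theorem 2.1.** For $j,k\in I_n$ we have $N|z_k-z_j|\prec|k-j|^{1/2}$. So (3.2) gives, with $M=\ell^c$ and w.o.p.,

$$|\Psi(k,x)|\le Mk^{1/4},\qquad|\Psi(k,x)-\Psi(j,x')|\le M(1+|x-x'|^{1/2}+|k-j|^{1/4})$$

on $\mathcal D=I_n\times[-\ell\sqrt N,\ell\sqrt N]$. On this event, set $\Psi(0,0)=0$ and

$$\bar\Psi(t,x)=\inf_{(k,x')\in\mathcal D\cup\{(0,0)\}}\{\Psi(k,x')+M(|x-x'|^{1/2}+|t-k|^{1/4})\}.$$

Then $\bar\Psi$ satisfies (3.9), vanishes at $(0,0)$, and is within $M$ of $\Psi$ on $\mathcal D$. Off the event, take $\bar\Psi=0$.

Condition on the data and on $B,\Gamma,\Gamma^*$, and apply Lemma 3.3 to $W=B^*$. Use *the same* $\omega$ for every $n$. The resulting $W'$ is conditionally a Wiener process, and hence is independent of the data. Almost surely $\omega\le1-C\ell^{-1/2}$ for all large $n$, and all other exceptional probabilities are summable. Now (3.8) and (E) give (2.4). ∎

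For the estimator, the new Wiener process may depend on $\Gamma$. We exploit this by moving $B$ and $\Gamma$ together along a flow that preserves their joint law. Such flows were studied by Cruzeiro (1983). The compensating equation in (3.12) resembles the thermostat of Hoover (1985), and the passage from coarse to fine scales follows Komlós, Major and Tusnády (1975).

**Lemma 3.4.** *There is a Wiener process $B'$ with $B(k)+\Gamma(k,z_k)-B'(k)\prec N^{1/8}$ for $k\in I_n$.*

*Proof. Step 1: discretization.* Let $N_1\in[2bN,4bN)$ be a power of two. For integers $0\le k\le N_1$, put

$$\bar k=\min(k,N_1-k),\qquad y(k,x)=\frac{N(x-m_{\bar k})}{\max(\bar k,aN)}.$$

For $k\in I_n$ we have $\bar k=k$ and $y(k,B(k))=Nz_k$. Throughout this proof, spatial arguments are restricted in estimates to $|x|\le2\ell\sqrt{N_1}$. By (3.1),

$$|y(k,x)-y(k',x')|\le C(|x-x'|+\ell|k-k'|^{1/2}). \tag{3.10}$$

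Let $L=\lfloor\ell^2\sqrt N\rfloor$. For $1\le i\le N_1/2$ and $-L\le j<L$, let $\gamma_{ij}$ be $\sqrt N$ times the increment of $\Gamma$ over $(i-1,i]\times(j/N,(j+1)/N]$. The vector $\gamma$ is standard normal and independent of $B$.

Fix a smooth nondecreasing $\theta$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define the vector $e(k,x)$ by

$$e(k,x)_{ij}=N^{-1/2}1(i\le\bar k)\{\theta(y(k,x)-j)-1(j<0)\}.$$

Then $\langle\gamma,e(k,x)\rangle$ is a convex combination of the values of $\Gamma(\bar k,\cdot)$ at the two lattice points adjacent to $y(k,x)/N$. By (3.2) it equals $\Gamma(\bar k,y(k,x)/N)+O_\prec(1)$, and

$$\langle\gamma,e(k,x)-e(k',x')\rangle\prec1+|x-x'|^{1/2}+|k-k'|^{1/4}. \tag{3.11}$$

Put $E(k)=e(k,B(k))$, so that $E(0)=E(N_1)=0$.

*Step 2: the flow.* Let $\tau_0\in[\sqrt N,2\sqrt N)$ be a power of two. The *levels* are $\tau=N_1/2,N_1/4,\dots,\tau_0$. The *nodes* of level $\tau$ are the odd multiples $t$ of $\tau$ in $(0,N_1)$. At such a node write

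$$\nabla_tB=B(t)-\tfrac12B(t-\tau)-\tfrac12B(t+\tau),$$

and similarly for other sequences. Let $\Lambda_t$ be the tent function of height one on $[t-\tau,t+\tau]$. Put

$$\zeta_t=\frac{\nabla_tB}{\sigma\sqrt{\tau/2}},\qquad h_t=\frac{\nabla_tE}{\sigma\sqrt{\tau/2}}.$$

In Lévy's construction of $B$, the $\zeta_t$ are i.i.d. standard normal. They are independent of $B(N_1)$ and of the bridges between multiples of $\tau_0$. The vector $h_t$ depends only on $\zeta_t$ and on $B(t\pm\tau)$, and $\partial h_t/\partial\zeta_t=\partial_xe(t,B(t))$.

At level $\tau$, hold all other Lévy coordinates fixed and solve

$$\frac{d\zeta_t}{ds}=\langle\gamma,h_t\rangle,\qquad\frac{d\gamma}{ds}=v_\tau:=\sum_t\Big(\frac{\partial h_t}{\partial\zeta_t}-\zeta_th_t\Big), \tag{3.12}$$

where $t$ runs over the nodes of that level. The field is smooth with linear growth, so the flow is global.

The divergence of the field is $\sum_t\langle\gamma,\partial h_t/\partial\zeta_t\rangle$. Its inner product with the position vector is $\sum_t\zeta_t\langle\gamma,h_t\rangle+\langle\gamma,v_\tau\rangle$, which is the same quantity. By Liouville's theorem, the flow therefore preserves the standard normal law.

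Run each level for one unit of time, from the coarsest to the finest. This gives states $(\gamma^s,B^s)$, $0\le s\le S\le C\ell$, *each having the law of $(\gamma,B)$*. We take $B'=B^S$.

*Step 3: the compensating field has small increments.* We claim that

$$\langle v_\tau,e(k,x)-e(k',x')\rangle\prec(N/\tau)^{1/4}\le N^{1/8} \tag{3.13}$$

whenever $|k-k'|\le\tau$ and $|x-x'|\le\ell\sqrt\tau$.

Fix such a difference $v=e(k,x)-e(k',x')$. Its entries are $O(N^{-1/2})$. By (3.10), they vanish outside the union of $O(\tau)$ rows and the columns within $C\ell\sqrt\tau$ of $y(k,x)$.

Condition on $B$ at the multiples of $2\tau$. W.o.p. these values obey

$$|B(j)-B(j')|\le\ell|j-j'|^{1/2}. \tag{3.14}$$

If also $|\zeta_t|\le\ell$, then $\nabla_tE$ has the same structure as $v$, with its columns centered at $y(t,B(t-\tau))$.

Let $\chi_t$ indicate that $|y(t,B(t-\tau))-y(k,x)|\le C'\ell\sqrt\tau$, for a large constant $C'$. There are $O(N)$ rows and $2L$ columns in all. The supports of $v$ and $\nabla_tE$ thus share at most $C(N\ell\sqrt\tau\,\chi_t+\tau L)$ entries. The vector $\partial_xe(t,B(t))$ occupies one column and has entries $O(N^{-1/2})$. Hence, for $|\zeta_t|\le\ell$,

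$$\Big|\Big\langle v,\frac{\partial h_t}{\partial\zeta_t}-\zeta_th_t\Big\rangle\Big|\le C\ell^3\big(\chi_t+\sqrt{\tau/N}\big).$$

These inner products are conditionally independent, and they are centered by Gaussian integration by parts. Truncation at $|\zeta_t|\le\ell$ changes their means by less than any power of $n^{-1}$. There are $O(N/\tau)$ nodes, so Hoeffding's inequality gives

$$\langle v_\tau,v\rangle\prec\Big(1+\sum_t\chi_t\Big)^{1/2}.$$

Now $\chi_t=1$ means that the random walk $B(t-\tau)$, with step variance $2\sigma^2\tau$, lies in a prescribed interval of length $O(\ell\sqrt\tau)$. From any time and position, the expected number of later such visits is at most

$$\sum_{j\le N_1/\tau}C\ell j^{-1/2}\le C\ell\sqrt{N/\tau}=:\mu.$$

Markov's inequality and the strong Markov property give $P\{\sum_t\chi_t>(2\mu+2)j\}\le2^{-j}$. So $\sum_t\chi_t\prec\sqrt{N/\tau}$, which proves (3.13) for fixed arguments. The left side of (3.13) is Lipschitz in $x,x'$, w.o.p. with a polynomial constant. A union bound over a polynomial grid completes the proof of the claim.

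*Step 4: the displacement.* Call a state *good* if it satisfies (3.14) at all integers in $[0,N_1]$, and satisfies (3.11) and (3.13), at every level, with a suitable factor $\ell^c$.

For each $s$ the state is good w.o.p. All integrands below are bounded by a power of $n$ times $1+\|\gamma^0\|+\|\gamma^s\|+\|\zeta^s\|$. By invariance of the law, Fubini's theorem, and the Cauchy–Schwarz and Markov inequalities, the times at which the state is not good contribute $O(1)$ to each integral, w.o.p. We work on this event, with a good initial state.

While level $\tau$ is running, $dB^s/ds=\sum_t\langle\gamma^s,\nabla_tE^s\rangle\Lambda_t$. The tents of one level do not overlap, and in a good state their coefficients are $\prec N^{1/4}$. Therefore

$$\sup_s\|B^s-B^0\|_\infty\prec N^{1/4}. \tag{3.15}$$

For a good time $s$ and a node $t$ of the current level, write

$$\langle\gamma^s,\nabla_tE^s\rangle-\langle\gamma^0,\nabla_tE^0\rangle=\int_0^s\Big\langle\frac{d\gamma^u}{du},\nabla_tE^s\Big\rangle du+\langle\gamma^0,\nabla_tE^s-\nabla_tE^0\rangle .$$

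The last term is $\prec N^{1/8}$ by (3.11) and (3.15). The vector $\nabla_tE^s$ is the average of two differences allowed in (3.13) at the current level. Such differences are allowed at every coarser level as well, and only these levels have run before time $s$. The integral is thus $\prec N^{1/8}$.

Integrating in $s$ and summing over the $O(\ell)$ levels, we obtain

$$B'-B=\sum_t\langle\gamma,\nabla_tE\rangle\Lambda_t+O_\prec(N^{1/8}).$$

The sum, now over all nodes, is the linear interpolation of $\langle\gamma,E(k)\rangle$ between multiples of $\tau_0$. By (3.11) and (3.14), it differs from $\langle\gamma,E(k)\rangle$ by $O_\prec(\tau_0^{1/4})=O_\prec(N^{1/8})$. Finally, $\langle\gamma,E(k)\rangle=\Gamma(k,z_k)+O_\prec(1)$ on $I_n$. ∎

**Proof of Theorem 2.2.** Combine (3.7), Lemma 3.4 and (E). ∎

## 4. PROOFS OF THEOREMS 2.3 AND 2.4

As $k$ varies, a sample quantile spends more time where the observations happen to be denser. We construct a test function that detects this effect and is stable under small changes of the path.

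It suffices to treat $\eta<1/20$. For $\rho\in\{1/4,1/3\}$ put

$$\Delta=N^\rho,\qquad D=N^{\rho-\eta}.$$

Fix an integer $r\ge1/\eta$. Let $\kappa$ be the $r$th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\kappa|\le1$. Let $k_0=\min I_n$. For each cell $[jD/N,(j+1)D/N]$ contained in $\mathcal J$, define

$$\kappa_j(z)=\kappa(Nz/D-j),\qquad\nu_j=\int\kappa_j'(z)\Gamma(k_0,z)\,dz,\qquad f=\sum_j\operatorname{sign}(\nu_j)\kappa_j .$$

The $\nu_j$ are i.i.d. centered normal, with variance of order $D$. Also $|f|\le1$ and $|f'|\le CN/D$. If $\varphi$ is a normal density with standard deviation $\Delta/k$, $k\in I_n$, then $r$ integrations by parts give

$$\Big|\int f\varphi\Big|\le C(D/\Delta)^r\le C/N. \tag{4.1}$$

We also need an averaging formula. Let $\phi_\Delta$ be the $N(0,\Delta^2)$ density and $\tau=\Delta^2/\sigma^2$. Let $W$ be a Wiener process, and let $u_k$ be random functions bounded by one and jointly independent of $W$. Then

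$$\sum_{k\in I_n}u_k(W(k))=\sum_{k\in I_n}(\phi_\Delta*u_k)(W(k-\tau))+O_p(\sqrt N\Delta). \tag{4.2}$$

Indeed, the differences of corresponding terms are bounded, and are orthogonal at lags of at least $\tau$.

**Lemma 4.1.** *Let $\xi_k=\hat\xi_k$ if $\rho=1/4$, and $\xi_k=\hat\xi_k^*$ if $\rho=1/3$. With probability tending to one,*

$$\sum_{k\in I_n}f(\xi_k)\ge c_1ND^{-1/2}. \tag{4.3}$$

*Proof.* By (3.5) and (3.6), $H_k(\xi_k)=W(k)+o_k+O_\prec(\mathcal E)$, where $H_k(z)=kz-\Theta_k(z)$ and the ingredients are as follows.

| | $\Theta_k(z)$ | $W$ | $o_k$ | $\mathcal E$ |
|---|---|---|---|---|
| $\rho=1/4$ | $\Gamma(k,z)$ | $B$ | $-m_k$ | $1$ |
| $\rho=1/3$ | $\Gamma(k,z)+\Gamma^*(k,z-z_k)$ | $B^*$ | $kz_k$ | $N^{1/8}$ |

In both cases $W$ is independent of $f$ and all $\Theta_k,o_k$, taken together. By (3.2),

$$H_k(z)-H_k(z')=k(z-z')+O_\prec\big(1+(N|z-z'|)^{1/2}\big),\qquad z,z'\in\mathcal J. \tag{4.4}$$

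Let $\iota_k(x)$ be the first $z\in\mathcal J$ with $H_k(z)\ge x$, or the right endpoint if there is none. Let $\bar H_k$ be the running maximum of $H_k$ on $\mathcal J$. From (4.4),

$$\bar H_k-H_k\prec1,\qquad \xi_k-\iota_k(W(k)+o_k)\prec\mathcal E/N.$$

Replacing $\xi_k$ by $\iota_k(W(k)+o_k)$ thus changes the sum in (4.3) by $O_\prec(N\mathcal E/D)$. Both $N\mathcal E/D$ and $\sqrt N\Delta$ are smaller than $ND^{-1/2}$ by a power of $N$. By (4.2), it remains to prove that w.o.p.

$$A:=\{\phi_\Delta*(f\circ\iota_k)\}(x)\ge c_1D^{-1/2}\quad\text{for all }k\in I_n,\ |x|\le C\ell\sqrt N. \tag{4.5}$$

Put $z_0=\iota_k(x)$ and $w(z)=\phi_\Delta(k(z-z_0))$. Then $H_k(z_0)=x$ and $|z_0|\le C\ell/\sqrt N$. In the interior of $\mathcal J$, $z<\iota_k(x')$ holds exactly when $\bar H_k(z)<x'$. With $\Phi$ the standard normal d.f., Fubini's theorem gives

$$A=-\int f'(z)\,\Phi\{(\bar H_k(z)-x)/\Delta\}\,dz .$$

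For $|z-z_0|\le\ell\Delta/N$, Taylor's formula and (4.4) give

$$\Phi\{(\bar H_k(z)-x)/\Delta\}=\Phi\{k(z-z_0)/\Delta\}-w(z)\{\Theta_k(z)-\Theta_k(z_0)\}+O_\prec(\Delta^{-1}).$$

For other $z$, the error is smaller than any power of $n^{-1}$, by normal tail bounds. So, by (4.1),

$$A=\int f'w\,\{\Theta_k-\Theta_k(z_0)\}+O_\prec(D^{-1})=\int(fw)'\,\Theta_k+O_\prec(\Delta^{-1/2}).$$

The last step uses $\int|w'|\,|\Theta_k-\Theta_k(z_0)|\prec\Delta^{-1/2}$.

Given $f$ and $B$, the increments of $\Theta_k-\Gamma(k_0,\cdot)$ are those of a Brownian motion with variance $O(N)$ per unit length. For nonrandom $z_0$, its contribution to $\int(fw)'\Theta_k$ is therefore centered normal with variance at most $CN\int w^2\le C/\Delta$. A polynomial grid shows that this contribution is $\prec\Delta^{-1/2}$ uniformly in $z_0$.

In the contribution of $\Gamma(k_0,\cdot)$, replace $w$ on the $j$th cell by $w(jD/N)$. The function $\kappa_j\{w-w(jD/N)\}$ has total variation at most $CD/\Delta^2$, and $\Gamma(k_0,\cdot)$ oscillates by $O_\prec(\sqrt D)$ on the cell. Only the $O(\ell\Delta/D)$ cells within $\ell\Delta/N$ of $z_0$ are not negligible. The total error is thus $\prec\sqrt D/\Delta\le\Delta^{-1/2}$, and

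$$A=\sum_jw(jD/N)|\nu_j|+O_\prec(\Delta^{-1/2}).$$

On at least $c_1\Delta/D=c_1N^\eta$ consecutive cells we have $w\ge c_1/\Delta$. By Hoeffding's inequality, w.o.p. at least half of the $|\nu_j|$ in every such run exceed a small multiple of $\sqrt D$. The sum is therefore at least $c_1D^{-1/2}$. Since $\Delta^{-1/2}=D^{-1/2}N^{-\eta/2}$, (4.5) follows. ∎

**Proof of Theorem 2.3.** Construct the processes of Lemma 3.1 with fresh randomization, and use (E) to replace the given sums by a Wiener process $W'$.

In case (i), take $\rho=1/3$ and $L_k=\hat\xi_k+W'(k)/k$. In case (ii), take $\rho=1/4$ and $L_k=\beta_{nk}+W'(k)/k$. On the event in the theorem, apart from a set of vanishing probability, $\max_k|\xi_k-L_k|\le2N^{\rho/2-1-\eta}$. The bound on $f'$ then gives

$$\sum_k|f(\xi_k)-f(L_k)|\le CN^{1+\rho/2-\eta}/D=CND^{-1/2}N^{-\eta/2}.$$

In view of Lemma 4.1, it suffices to show that

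$$\sum_kf(L_k)=o_p(ND^{-1/2}). \tag{4.6}$$

(i) Here $W'$ is independent of the data and $\Gamma$ together. Apply (4.2) to $u_k(x)=f(\hat\xi_k+x/k)$, and use (4.1). The sum in (4.6) is $O_p(N^{5/6})$, whereas $ND^{-1/2}=N^{5/6+\eta/2}$.

(ii) Now $W'$ may depend on $f$. We use the bound $|\sum_kf(L_k)|\le\sum_j|Q_j|$, where $Q_j=\sum_k\kappa_j(L_k)$ depends on $W'$ alone.

The probability that $L_k$ lies in a given cell is at most $CD/\sqrt N$. For $u\ge1$, $r$ integrations by parts give

$$\big|E\{\kappa_j(L_{k+u})\mid W'(t),\,t\le k\}\big|\le C\min\{1,(D/\sqrt u)^{r+1}\}.$$

The sum of these bounds over $u$ is at most $CD^2$. Hence $EQ_j^2\le C\sqrt ND^3$. There are $O(\ell^2\sqrt N/D)$ cells, so

$$E\sum_j|Q_j|\le C\ell^2N^{3/4}D^{1/2}=C\ell^2N^{-\eta}\,ND^{-1/2}.$$

This proves (4.6). ∎

**Proof of Theorem 2.4.** The first assertion follows from (E). The upper bound for $\pi_n$ then follows from (2.5).

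Suppose that $\pi_n<N^{-3/8-\eta}$ along a subsequence. By Strassen (1965), two laws at Prokhorov distance less than $\varepsilon$ can be coupled to lie within $\varepsilon$ of each other with probability at least $1-\varepsilon$. Extend this coupling to the data and to a Wiener process by conditional sampling. It contradicts the Wiener form of Theorem 2.3(ii), applied with $\eta/2$. ∎

## 5. REMARKS

1. The uniform kernel estimator with bandwidth $h$ is $\hat\xi_{nK_n(h)}$, where $K_n(h)=\#\{i\le n:Y_i\le h/2\}$, and likewise for its bootstrap. Theorems 2.1 and 2.2 therefore apply uniformly over all $h$ with $K_n(h)\in I_n$. The sums then have $K_n(h)$ terms. We do not claim the new rates when $K_n(h)$ is replaced by its mean.

2. If $Z$ is independent of $X$, the $\hat\xi_{nk}$ are ordinary sample quantiles and $\beta_{nk}=0$. Thus, for a density that is positive and Lipschitz near $\xi_0$, $7/8$ is the best exponent in the Wiener approximation of a fixed sample quantile over sample sizes in $[aN,bN]$. This is compatible with Deheuvels (1998), whose lower bound involves all $p$ at once.

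3. For fixed $n$, the proof of Theorem 2.1 bounds the exceptional probability only by $O((\log n)^{-1/2})$. The almost sure statement comes from using one $\omega$ for all $n$. The theorem therefore does not conflict with the error of order about $k^{-1/4}$ in the bootstrap d.f. of a quantile (Singh, 1981), and it gives no better coverage error for bootstrap intervals. For more accurate intervals, see Goldman and Kaplan (2017). At the optimal order of $N$, inference on $\xi_0$ must still account for $\beta_{nk}$.

4. Theorem 2.3(i) concerns bootstrap samples linked across $k$ by common uniform variables. Other ways of linking them are not covered. The best powers of $\log n$ in (2.4) and (2.5) remain undetermined.
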